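\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{schemedefinition}{Definition (Scheme)}

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\turn}{\operatorname{turn}}
\newcommand{\View}{\mathsf{View}}
\newcommand{\xor}{\oplus}
\newcommand{\Ev}{E_{\mathrm{even}}}

\title{One Flip Suffices: A Short Proof of the
\texorpdfstring{$K_4$}{K4} Classification for Binary Multi-Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of sharing four correlated secret bits over the edges
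of a complete graph, with perfect correctness and perfect privacy against each
single party.  Marszalik determined, for every set of allowed secret vectors,
the least number of random states that the dealer needs.  That proof relies on
a computer enumeration of $896$ obstructions and on exhaustive searches over
three-state schemes.  We prove the full classification by a short argument that
uses no computer.  Its core is one lower bound: if no two of the four secrets
have a constant XOR, and two allowed vectors differ in a single bit, then four
states are necessary.  We also give a shorter proof of Marszalik's criterion
for one random bit to suffice for binary secrets on an arbitrary graph.
\end{abstract}

\section{Introduction}

Each vertex of a graph is owed one secret bit, and a dealer delivers these bits
by writing a share on every edge.  The shares around a vertex have to determine
its bit and carry no further information about the other secrets.  The vector of
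secrets ranges over a public set $D$, and the cost of a scheme is the number of
states of the dealer's random source.  The states may have unequal
probabilities, and the shares may lie in any finite alphabets.

On $K_4$ the cost is always $1$, $2$, $3$ or $4$.  It is at most two exactly
when the XOR of two of the bits, or of all four, is constant on $D$.  It equals
three exactly when, after negating and permuting coordinates, $D$ consists of
$1111$ and at least three of the four unit vectors.  The schemes attaining these
values are simple.  The difficulty is to show that no other domain can be served
with three states.

Data et al.~\cite{Data2016} introduced correlated multi-secret sharing (CMSS) in
their study of secure computation, and Anilkumar et al.~\cite{Anilkumar2023}
found the cost of every binary domain on $K_3$.  The $K_4$ classification is due
to Marszalik~\cite{Marszalik2026}, whose proof is the only earlier one known to
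us.  It begins with a characterization of one-bit schemes on general graphs and
sorts the $896$ minimal obstructions on $K_4$ into six orbits by computer.  It
then reduces three-state sources to two weight vectors and three-state schemes
to a finite normal form.  Four orbits are excluded by exhaustive search, and a
fifth by a case analysis that ends in a lower bound from~\cite{Anilkumar2023}.
A table of extensions of the sixth orbit completes the proof.

We replace the three-state analysis by Proposition~\ref{prop:flip}: when no
pair of bits has constant XOR, a single pair of inputs at Hamming distance one
rules out three states.  The proof rests on the fact that a nonconstant share
on three states takes some value in only one state.  Both endpoints of the edge
recognize that state, and together they see five of the six shares.  The few
domains without such a pair of inputs are then found by hand.  The argument
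needs no list of orbits, reduction of weights, three-state normal form or
result about $K_3$.

Several ingredients are borrowed.  Theorems~\ref{thm:onebit} and~\ref{thm:main},
Proposition~\ref{prop:zero} and all the schemes come
from~\cite{Marszalik2026}; Lemmas~\ref{lem:law} and~\ref{lem:two} rework steps
of its one-bit proof.  The idea of examining the triangle opposite a flipped
bit appears in Appendix~D of that paper, where three flips are combined to
treat the domain $\{0000,0001,0010,0100\}$.  Its table of distance spectra also
shows that the five orbits of cost four are those containing a pair at distance
one.  Following a tuple of shares from one input to another is the
combinatorial method of~\cite{Anilkumar2023}.  Everything we use is proved below.

Section~\ref{sec:model} fixes the model and proves two local facts.
Section~\ref{sec:onebit} treats one and two states on any graph.
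Section~\ref{sec:k4} contains the new lower bound, the schemes and the
classification.

\section{Model and Edge Distributions}\label{sec:model}

We use the model and terminology of~\cite{Marszalik2026}, which specialize the
CMSS framework of~\cite{Data2016}.

\begin{schemedefinition}
Fix a finite simple graph $G=(V,E)$ and a nonempty domain $D\subseteq\F_2^V$.
A scheme has a finite set $R$ of states, a distribution $\mu$ on $R$ with all
weights positive, and a map $W_e$ from $D\times R$ to a finite set for each
edge $e$.  Put $\View_v(x,r)=(W_e(x,r):e\ni v)$ and let $\mathsf R\sim\mu$.
For every vertex $v$ and all $x,y\in D$ we require:
\begin{itemize}[leftmargin=*]
\item \emph{correctness:} if $x_v\ne y_v$, then $\View_v(x,r)\ne\View_v(y,s)$
for all $r,s\in R$;
\item \emph{privacy:} if $x_v=y_v$, then $\View_v(x,\mathsf R)$ and
$\View_v(y,\mathsf R)$ have the same distribution.
\end{itemize}
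\end{schemedefinition}

Write $m_G(D)$ for the least $|R|$ in a scheme ($+\infty$ if there is none),
and $\rho_G(D)=\log_2m_G(D)$.  Shrinking $D$ cannot increase $m_G(D)$, and
negating a coordinate does not change it.  A state may be split into two copies
of half its weight, so a scheme with at most $k$ states yields one with
exactly $k$.

Let $\Rel(D)$ be the set of $\lambda\in\F_2^V$ for which $\lambda\cdot x$ is
constant on $D$.  A vertex $v$ is \emph{active} when $x_v$ is not constant on
$D$.  When $x_u\xor x_v$ is constant on $D$, we call the edge $uv$ a
\emph{pair-relation edge} and its endpoints \emph{pair-covered}.

\begin{lemma}[Edge distributions]\label{lem:law}
In any scheme, if $uv$ is not a pair-relation edge, then
$W_{uv}(x,\mathsf R)$ has the same distribution for all $x\in D$.
\end{lemma}
\begin{proof}
The value of $x_u\xor x_v$ divides $D$ into two nonempty classes.  Any two
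inputs from different classes agree at one endpoint, so by privacy they give
the share the same distribution.  Two inputs from one class can both be
compared with an input from the other.
\end{proof}

We call such an edge \emph{dead} if its share takes one value, \emph{live} if
it takes at least two, and \emph{binary} if it takes exactly two.  By
Lemma~\ref{lem:law}, each of its values occurs at every input.

\begin{lemma}[Few live edges]\label{lem:degree}
In any scheme, let $v$ be active and not pair-covered.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item At least two edges at $v$ are live.
\item Suppose that $e,f$ are the only live edges at $v$ and that $e$ is binary.
Then at each fixed input $W_e$ is a function of $W_f$, and each value of $W_e$
has probability $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
With at most one live edge, $v$ would have the same set of views at every
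input, contrary to correctness.  This proves (i).

For (ii), name the values of $W_e$ by $0,1$ and fix a value of $W_f$.  It
occurs both when $x_v=0$ and when $x_v=1$.  The two sets of $W_e$-values that
accompany it in these cases are nonempty, and they are disjoint by correctness.
So they are $\{0\}$ and $\{1\}$ in some order.  Hence
$W_e=\phi(W_f)\xor x_v$ for a fixed function $\phi$.  The distributions of
$W_e$ and $W_f$ do not change with $x_v$, so $W_e$ is distributed like its
complement.
\end{proof}

\section{The One-Bit Theorem}\label{sec:onebit}

\begin{proposition}[One state]\label{prop:zero}
We have $m_G(D)=1$ exactly when all active vertices are pair-covered.
\end{proposition}
\begin{proof}
A scheme with one state has no live edge, so Lemma~\ref{lem:degree}(i) gives
necessity.  Conversely, write the bit of one endpoint on each pair-relation
edge and $0$ on all other edges.  Every view is then a function of the local
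bit, and a pair-covered vertex can read off its bit.
\end{proof}

\begin{lemma}[Two states]\label{lem:two}
Take a scheme with $R=\F_2$ and arbitrary positive weights, and name the values
of each live edge by $0,1$.  There are functions $h_v:D\to\F_2$ and bits
$q_v(e),\kappa_v(e)$ with
\begin{equation}
 W_e(x,r)=r\xor h_v(x)\xor q_v(e)x_v\xor\kappa_v(e)
 \label{eq:two}
\end{equation}
for every live edge $e$ and each endpoint $v$ of $e$.  If $v$ is active and not
pair-covered, then $q_v$ takes both values on the live edges at $v$.
\end{lemma}
\begin{proof}
A live edge shows both values at each input, so $W_e(x,r)=r\xor W_e(x,0)$.
At each vertex $v$ that has a live edge, choose one such edge $f$ and put
$h_v(x)=W_f(x,0)$.  For any live $e\ni v$, the bit $W_e\xor W_f$ does not depend
on $r$ and is visible to $v$.  By privacy it is a function of $x_v$, which we
write as $q_v(e)x_v\xor\kappa_v(e)$.  This gives \eqref{eq:two}.

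Suppose that $v$ is not pair-covered and that all $q_v(e)$ are equal.  At every
input its live edges then show the tuple $(\kappa_v(e))_e$ and its complement,
while its other edges are dead.  By correctness, $v$ is not active.
\end{proof}

The $K_4$ classification needs nothing more from this section.  We record how
Lemma~\ref{lem:two} also yields the general criterion of~\cite{Marszalik2026},
without first making the source uniform.

A \emph{signed subgraph} is a set $F\subseteq E$ with a bit $q_v(e)$ for each
incidence $v\in e\in F$.  It \emph{switches} $v$ if $q_v$ takes both values.
A set $Z\subseteq F$ is \emph{even} if each vertex meets an even number of its
edges, that is, if $Z$ lies in the binary cycle space.  Its \emph{turn vector}
has coordinates
\[
 \turn_q(Z)_v=\bigoplus_{e\in Z,\ e\ni v}q_v(e).
\]
The signed subgraph is \emph{$D$-flat} if $\turn_q(Z)\in\Rel(D)$ for all even
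$Z\subseteq F$.

\begin{theorem}[One-bit criterion \cite{Marszalik2026}]\label{thm:onebit}
Let $G$ be a finite simple graph and $D\subseteq\F_2^V$ be nonempty.  Then
$m_G(D)\le2$ if and only if some $D$-flat signed subgraph avoids all
pair-relation edges and switches every active vertex that is not pair-covered.
\end{theorem}
\begin{proof}[Sufficiency]
We follow the construction in~\cite{Marszalik2026}.  Negate coordinates so that
$0\in D$; this affects none of the conditions.  Given $x\in D$, label
$e=uv\in F$ by $q_u(e)x_u\xor q_v(e)x_v$.  The labels of an even set $Z$ have
XOR $\turn_q(Z)\cdot x=\turn_q(Z)\cdot0=0$.  Summing labels along paths from a
root in each component therefore defines bits $h_v(x)$ such that $uv$ has label
$h_u(x)\xor h_v(x)$.  For a uniform bit $\mathsf R$, the share
\[
 W_e=\mathsf R\xor h_v(x)\xor q_v(e)x_v\qquad(v\in e\in F)
\]
thus does not depend on the choice of endpoint.  Treat the edges outside $F$ as
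in Proposition~\ref{prop:zero}.  The view of $v$ is a fixed function of $x_v$
and the uniform bit $\mathsf R\xor h_v(x)$, which gives privacy.  A switched
vertex obtains $x_v$ as the XOR of two shares with different signs, and a
pair-covered vertex reads it directly.
\end{proof}
\begin{proof}[Necessity]
Take a scheme with exactly two states.  Let $F$ be its set of live edges, with
the signs from Lemma~\ref{lem:two}.  Only flatness remains to be checked.  For
an even set $Z\subseteq F$, take the XOR of \eqref{eq:two} at $r=0$ over all
incidences $v\in e\in Z$.  Each $W_e(x,0)$ appears twice and each $h_v(x)$ an
even number of times.  What is left equates $\turn_q(Z)\cdot x$ with a constant.
\end{proof}

\section{The \texorpdfstring{$K_4$}{K4} Classification}\label{sec:k4}

From now on $G=K_4$.  Let $\Ev$ be the set of even-weight vectors in $\F_2^4$.
Thus $\Rel(D)\cap\Ev\ne\{0\}$ says that there is a pair-relation edge or that
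the XOR of all four bits is constant.  Write $D\sim D'$ if the two domains
differ by negating and permuting coordinates; equivalent domains have the same
cost.  The two exceptional domains are
\begin{equation}
\begin{aligned}
 T&=\{1111,1000,0100,0010\},\\
 C&=T\cup\{0001\}.
\end{aligned}
\label{eq:TC}
\end{equation}
In~\cite{Marszalik2026} they appear as $T_6=\{0000,0111,1001,1010\}$ and
$C_5=T_6\cup\{1100\}$.  Negating coordinate $1$ and exchanging coordinates $2$
and $4$ carries $T_6$ to $T$ and $C_5$ to $C$.

\subsection{Obstructions}

\begin{proposition}[One flip forces four states]\label{prop:flip}
Suppose that $D\subseteq\F_2^4$ has no pair-relation edge and contains two
points at Hamming distance one.  Then $m_{K_4}(D)\ge4$.
\end{proposition}
\begin{proof}
Otherwise there is a scheme with exactly three states.  Every edge is live or
dead.  At most one vertex is inactive, since two inactive vertices would span a
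pair-relation edge.

Let $x,y\in D$ differ only at the vertex $d$, and call the other vertices
$a,b,c$.  Say that an edge $e$ \emph{separates} states $r$ and $r'$ if
$W_e(x,r)\ne W_e(x,r')$, and that it \emph{isolates} $r$ if it separates $r$
from both other states.  These terms always refer to the input $x$.  As there
are three states, every live edge isolates at least one.

\smallskip\noindent\emph{Step 1: an isolated state fixes five shares.}
Suppose that $ab$ isolates $r$, and choose $s$ with $W_{ab}(y,s)=W_{ab}(x,r)$.
By privacy, $\View_a(y,s)$ also occurs at $x$, and its $ab$-coordinate shows
that it occurs in state $r$.  The same holds for $b$.  Hence
\begin{equation}
 W_e(y,s)=W_e(x,r)\qquad\text{for all }e\ne cd.
 \label{eq:five}
\end{equation}
Correctness at $d$ now forces $W_{cd}(y,s)\ne W_{cd}(x,r)$.  So privacy at $c$
provides a state $r'\ne r$ with
\begin{equation}
 \View_c(y,s)=\View_c(x,r').
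 \label{eq:partner}
\end{equation}
It follows that $cd$ separates $r$ from $r'$, whereas $ac$ and $bc$ do not.
This step applies equally with $a,b,c$ permuted.

\smallskip\noindent\emph{Step 2: the triangle $abc$ has at most one live edge.}
Suppose that two are live, say $ab$ and $ac$.  By the symmetry between $b$ and
$c$, we may assume that $b$ is active.  Take $r,s,r'$ as in Step~1, and write
$R=\{r,r',r''\}$.

The live edge $ac$ does not separate $r$ from $r'$, so it isolates $r''$.
Step~1, applied to $ac$, gives a state that is separated from $r''$ by $bd$ but
not by $ab$ or $bc$.  Since $ab$ isolates $r$, that state is $r'$.  Therefore
$bc$ is dead and $ab$ is binary (Fig.~\ref{fig:flip}(a)).
Lemma~\ref{lem:degree}(ii) at $b$ gives $\mu(r)=1/2$.

The edges $ab,bd$ together separate all three states, and so do $ac,cd$.  Thus
each of $b,c$ has three distinct views at $x$, and by privacy also at $y$.  The
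probability of each of these views is the weight of the single state producing
it.  Privacy at $b$ and \eqref{eq:five} give $\mu(s)=\mu(r)$, while privacy at
$c$ and \eqref{eq:partner} give $\mu(s)=\mu(r')$.  So $\mu(r)=\mu(r')=1/2$,
which contradicts $\mu(r'')>0$.

\smallskip\noindent\emph{Step 3: a third input breaks correctness.}
By Step~2 we may relabel so that $ac$ and $bc$ are dead
(Fig.~\ref{fig:flip}(b)).  Lemma~\ref{lem:degree}(i) shows that $c$ is
inactive.  Hence $a$ and $b$ are active, and $ab,ad,bd$ are live.  As $ab$ is
not a pair-relation edge, some $z\in D$ agrees with $x$ at exactly one of
$a,b$.  By symmetry assume that $z_a=x_a$ and $z_b\ne x_b$.

Some state $r$ is isolated by both $ab$ and $ad$.  Indeed, if $ab$ is binary,
then $W_{ab}$ is a function of $W_{ad}$ at $x$ by Lemma~\ref{lem:degree}(ii),
so the state isolated by $ab$ is also isolated by $ad$.  Otherwise $ab$
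isolates all three states, and we take one isolated by $ad$.

By \eqref{eq:five}, the pair $(W_{ad}(x,r),W_{bd}(x,r))$ occurs on the edges
$ad,bd$ at both $x$ and $y$.  One of these inputs agrees with $z$ at $d$.  By
privacy at $d$, the pair therefore occurs at $z$ as well, say in state $t$.  By
privacy at $a$, the view $\View_a(z,t)$ occurs at $x$, and it must do so in
state $r$ because $ad$ isolates $r$.  So $(z,t)$ and $(x,r)$ give the same
share on $ab$.  They also agree on $bd$ and on the dead edge $bc$.  Thus
$\View_b(z,t)=\View_b(x,r)$ although $z_b\ne x_b$, a contradiction.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[font=\footnotesize,
  vertex/.style={draw,circle,fill=white,minimum size=14pt,inner sep=1pt}]
\begin{scope}
\node[vertex] (a) at (0,1.5) {$a$};
\node[vertex] (b) at (2.1,1.5) {$b$};
\node[vertex] (c) at (0,0) {$c$};
\node[vertex] (d) at (2.1,0) {$d$};
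\draw[thick] (a) -- node[above] {$r\mid r'r''$} (b);
\draw[thick] (a) -- node[left] {$rr'\mid r''$} (c);
\draw[thick] (b) -- (d);
\draw[thick] (c) -- (d);
\draw[dashed] (b) -- (c);
\draw[dotted] (a) -- (d);
\node at (1.05,-.55) {(a) Step 2};
\end{scope}
\begin{scope}[xshift=3.7cm]
\node[vertex] (a2) at (0,1.5) {$a$};
\node[vertex] (b2) at (2.1,1.5) {$b$};
\node[vertex] (c2) at (0,0) {$c$};
\node[vertex] (d2) at (2.1,0) {$d$};
\draw[thick] (a2) -- (b2);
\draw[thick] (a2) -- (d2);
\draw[thick] (b2) -- (d2);
\draw[thick] (c2) -- (d2);
\draw[dashed] (a2) -- (c2);
\draw[dashed] (b2) -- (c2);
\node at (1.05,-.55) {(b) Step 3};
\end{scope}
\end{tikzpicture}
\caption{The two configurations for a flip at $d$.  Solid edges are live,
dashed edges are dead, and the dotted edge may be either.  The labels in (a)
show how a share partitions the states at $x$.}
\label{fig:flip}
\end{figure}

Among the domains with no nonzero even relation, only two escape
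Proposition~\ref{prop:flip}.

\begin{lemma}[Domains without a flip]\label{lem:cube}
If $\Rel(D)\cap\Ev=\{0\}$ and no two points of $D$ are at distance one, then
$D\sim T$ or $D\sim C$.
\end{lemma}
\begin{proof}
Parity of weight divides $D$ into two nonempty classes.  Points in different
classes are at odd distance, hence at distance three.  Negate coordinates so
that $1111$ belongs to a class of smallest size.  The other class then consists
of unit vectors.

Suppose that $1111$ is not alone in its class.  Then $D$ contains at least two
unit vectors, say $1000$ and $0100$.  The only points at distance three from
both are $1111$ and $0011$, and $0011$ is at distance one from the other two
unit vectors.  So $D=\{1111,0011,1000,0100\}$, which has the forbidden relation
$x_3=x_4$.

Thus $D$ consists of $1111$ and some unit vectors.  If those in positions $u$
and $v$ were both missing, then $x_u=x_v$ would hold on $D$.  So at most one is
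missing.
\end{proof}

\begin{lemma}[Two states fail on $T$]\label{lem:T}
We have $m_{K_4}(T)\ge3$.
\end{lemma}
\begin{proof}
All four vertices are active.  There is no pair-relation edge: each edge $uv$
has an endpoint $u\le3$, and $x_u\xor x_v$ differs between $1111$ and the unit
vector in position $u$.

Suppose that there is a two-state scheme, and apply Lemma~\ref{lem:two}.  Put
$\eta_v=\bigoplus_{x\in T}h_v(x)$.  The four points of $T$ have XOR $0001$, so
for each endpoint $v$ of a live edge $e$, equation \eqref{eq:two} gives
\[
 \bigoplus_{x\in T}W_e(x,0)=
 \begin{cases}
  \eta_v,&v\le3,\\
  \eta_4\xor q_4(e),&v=4.
 \end{cases}
\]
By Lemma~\ref{lem:degree}(i), each of the vertices $1,2,3$ has a live edge to
another of them.  These edges connect the three vertices, so
$\eta_1=\eta_2=\eta_3$.  Then $q_4(e)=\eta_1\xor\eta_4$ for every live edge
$e\ni4$, contradicting Lemma~\ref{lem:two}.
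\end{proof}

\subsection{Explicit schemes}

The schemes of~\cite{Marszalik2026} can all be described by the familiar masked
running sum.  To \emph{mask a path} over $\Z_k$, where $k\ge2$, put a uniform
element of $\Z_k$ on its first edge, and add $x_v$ to the share on passing
through each internal vertex $v$.  At any fixed input, an internal vertex sees
$(U,U+x_v)$ with $U$ uniform.  This pair determines $x_v$, and its distribution
depends on nothing else.  An endpoint sees a single uniform element.  Unused
edges carry $0$.

\begin{proposition}[Upper bounds \cite{Marszalik2026}]\label{prop:upper}
Let $D\subseteq\F_2^4$ be nonempty.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If there is a pair-relation edge, then $m_{K_4}(D)\le2$.
\item If the integer $x_1+x_2+x_3+x_4$ is constant modulo $k$ on $D$, where
$k\in\{2,3\}$, then $m_{K_4}(D)\le k$.
\item In all cases $m_{K_4}(D)\le4$.
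\end{enumerate}
\end{proposition}
\begin{proof}
For (i), let $12$ be a pair-relation edge.  Put $W_{12}=x_1$ and mask the path
$1-3-4-2$ over $\Z_2$.  Each of the vertices $1,2$ sees a uniform bit and a
share equivalent to its own secret.

For (ii), let $\gamma\in\Z_k$ be the constant sum, and apply the same rule over
$\Z_k$ to the closed path $1-2-3-4-1$.  Vertices $2,3,4$ are internal.  Vertex
$1$ sees $(U,U+\gamma-x_1)$ with $U$ uniform, which is correct and private for
the same reason.

For (iii), mask the edge-disjoint paths $2-1-3-4$ and $1-4-2-3$ with
independent uniform bits.  A vertex receives its pair $(U,U+x_v)$ from one
path, and from the other a uniform bit independent of that pair.
\end{proof}

\subsection{Finishing the classification}

\begin{theorem}[Binary $K_4$ classification \cite{Marszalik2026}]
\label{thm:main}
Every nonempty $D\subseteq\F_2^4$ satisfies
\[
 m_{K_4}(D)=
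 \begin{cases}
 1,&\text{if all active vertices are pair-covered},\\
 2,&\text{if not, but }\Rel(D)\cap\Ev\ne\{0\},\\
 3,&\text{if }D\sim T\text{ or }D\sim C,\\
 4,&\text{in all other cases}.
 \end{cases}
\]
In particular $\rho_{K_4}(D)\in\{0,1,\log_23,2\}$, with
$\rho_{K_4}(D)=\log_23$ precisely when $D\sim T_6$ or $D\sim C_5$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:zero} identifies the domains of cost one.  If
$\Rel(D)\cap\Ev\ne\{0\}$, then $m_{K_4}(D)\le2$ by
Proposition~\ref{prop:upper}(i) or by (ii) with $k=2$.  This settles the first
two cases.

Every point of $C$ has weight $1$ modulo $3$.  Lemma~\ref{lem:T} and
Proposition~\ref{prop:upper}(ii) therefore give
\[
 3\le m_{K_4}(T)\le m_{K_4}(C)\le3.
\]

In the last case, $\Rel(D)\cap\Ev=\{0\}$ and $D$ is equivalent to neither $T$
nor $C$.  By Lemma~\ref{lem:cube} it contains two points at distance one.  It
has no pair-relation edge, so Proposition~\ref{prop:flip} gives
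$m_{K_4}(D)\ge4$, and Proposition~\ref{prop:upper}(iii) gives equality.
\end{proof}

\section{Conclusion}

A binary domain on $K_4$ needs four states exactly when it has no pair-relation
edge and allows one secret to be flipped alone.  The lower bound uses two
features of the problem: a nonconstant share on three states isolates a state,
and two vertices of $K_4$ together see all edges but one.  The first fails for
larger sources and the second for larger complete graphs.  Finding substitutes
for them would be a step toward a classification on $K_5$.

\end{document}
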